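# Rigging Elo Ratings via Synthetic Comparisons: Exact Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how high an attacker can push one Elo rating by fabricating $k$ pairwise comparisons. For the standard Elo system, Shah (2024) placed the answer between $\Omega(k^{1/3})$ and $O((k\log k)^{1/3})$, leaving a gap. We prove that it is $(\kappa+o(1))k^{1/3}$ for an explicit constant $\kappa$, and we give an attack that attains it. We also find the sharp constant when the number of players is proportional to $k^{1/3}$, and the leading term when it is smaller. For general monotone update rules, we show that the growth is of order $k^{1/3}$ exactly when the square root of the winner's gain is integrable over positive leads. The proof starts from the bound on the effect of one comparison that underlies the preference poisoning attacks of Nika et al. (2025), and applies it at a continuum of rating spacings simultaneously.

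## 1 Introduction

The Elo system (Elo, 1978) is a widely used online method for learning from pairwise comparisons. It is gradient descent with a constant step size on the Bradley–Terry loss. Together with its batch counterpart, it is used to rank chess players, sports teams and language models (Chiang et al., 2024).

Such rankings invite manipulation, and fabricated votes can move a leaderboard (Min et al., 2025). Shah (2024) posed the basic worst-case question. If $n$ players start level and an attacker dictates the pairing and outcome of $k$ games, how high can one rating get? Shah solved the case $n=2$ up to an additive constant. For many players and standard Elo, he proved a lower bound of order $k^{1/3}$ and an upper bound of order $(k\log k)^{1/3}$. The order of growth remained undetermined.

We approach the question through machine teaching. Building on Liu and Zhu (2016), Nika et al. (2025) count the comparisons needed to poison a preference learner using one observation: a comparison can push the parameter outward by at most a constant, and repeated comparisons at the best margin achieve that constant. For Elo, the observation gives only $O(\sqrt k)$. We measure the push relative to evenly spaced ladders of ratings instead of the origin. Combining the bounds for all spacings turns out to lose nothing asymptotically. We obtain the following results.

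- **Attack cost:** We prove a non-asymptotic inequality that relates the number of games to the highest rating, for every attack and every monotone update rule (Theorem 4.1).
- **Attacks with many players:** We compute the limit of the highest rating divided by $k^{1/3}$ whenever $n/k^{1/3}$ has a limit in $(0,\infty]$ (Theorem 4.2). For standard Elo with unit step and unlimited players, it is approximately $2.04$.
- **Other regimes:** For standard Elo with $n\le k^{1/3}$, the highest rating is $\frac{n-1}{2}\log(k/n^3)+O(n)$. We also characterize the update rules with growth $\Theta(k^{1/3})$ (Theorems 5.1 and 5.2).
- **Comparison:** The worst-case per-player bias of Elo's forecasts is within a constant factor of the best possible for any forecaster (Theorem 6.1).

## 2 Preliminaries and Background on Elo Ratings

This section introduces the learner and the teaching bound that we build on.

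### 2.1 Preliminaries

**Ratings.** There are $n\ge2$ players, whose ratings $r\in\mathbb R^n$ start at zero. A *gain function* is a nonincreasing map $\delta:\mathbb R\to(0,\eta]$. When $w$ beats $l$ with *lead* $z=r_w-r_l$, the amount $\delta(z)$ is transferred from $l$ to $w$. The lead may be negative.

*Standard Elo* has $\delta(z)=\eta/(1+e^z)$. This is a gradient step of size $\eta$ on the loss $\log(1+e^{-z})$ of Bradley and Terry (1952). The chess factor $K=32$ corresponds to $\eta\approx0.18$.

**Profiles.** A *profile* is a sequence $V_0,\dots,V_n$ with $V_0=V_n=0$. Its *gap* at site $i\in\{1,\dots,n-1\}$ is
$$G_i(V)=2V_i-V_{i-1}-V_{i+1}.$$
The current profile $S$ is defined by letting $S_i$ be the sum of the $i$ highest ratings. Thus $S_1$ is the top rating, $S$ is concave, and $g_i:=G_i(S)\ge0$ is the rating difference between ranks $i$ and $i+1$.

### 2.2 Background on Teaching with Comparisons

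Suppose $\omega$ minimizes $\sum_{t\le k}\log(1+e^{-\omega^\top\phi_t})+\frac\lambda2\|\omega\|^2$, and put $z_t=\omega^\top\phi_t$. The first-order condition gives
$$\lambda\|\omega\|^2=\sum_t\frac{z_t}{1+e^{z_t}}\le k\,\xi_{\max},\qquad \xi_{\max}=\max_z\frac z{1+e^z}.$$
Liu and Zhu (2016) show that identical samples attain this bound up to rounding. Nika et al. (2025) turn such samples into attacks on RLHF and DPO.

The online analogue is that a game increases $\frac12\|r\|^2$ by exactly $\delta(z)(z+\delta(z))$. This is the gain multiplied by the lead halfway through the transfer.

## 3 Rigging Attack Setup

**Attack goal.** The attacker chooses both players and the winner of every game. Let $R(n,k)$ be the highest rating reachable within $k$ games. At most $2k$ players take part, so we set $R(\infty,k)=R(2k,k)$.

**Attack cost.** Suppose $\delta$ is $\frac12$-Lipschitz. Then $d\mapsto d-\delta(g-d)$ is strictly increasing and has a unique root $D(g)$, so
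$$d\le D(g)\iff d\le\delta(g-d).\tag{1}$$
In words, $D(g)$ is the gain in a game whose halfway lead is $g$. It is continuous and nonincreasing, and $\delta(g)\le D(g)\le\delta(g-\eta)$. Transferring one unit of rating at halfway lead $g$ takes $1/D(g)$ games. Our upper bounds use a convex substitute for this cost.

**Definition 3.1 (Price).** A *price* for a gain function $\delta$ is a convex function $c:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and satisfies
$$d\cdot c\big(z+2\delta(z)-d\big)\le1\qquad\text{for all }z\in\mathbb R,\ 0\le d\le\delta(z).\tag{2}$$

**Definition 3.2 (Regular gain).** A gain function is *regular* if it is $\frac12$-Lipschitz, $1/D$ is convex on $[0,\infty)$, and $\int_0^\infty\sqrt{\delta}<\infty$. In that case, let $\xi=\max_{g\ge0}gD(g)$ be attained at $\gamma_0>0$, and define
$$c(g)=\begin{cases}g_+/\xi,& g\le\gamma_0,\\ 1/D(g),& g\ge\gamma_0,\end{cases}\qquad I=\int_0^\infty\frac{dg}{\sqrt{c(g)}}.\tag{3}$$

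Lemma D.1 shows that this $c$ is a price, that $I<\infty$, and that standard Elo is regular for $0<\eta\le2$.

**Notation.** We write $x_+=\max(x,0)$. Every price has a representation
$$c(g)=\theta g_++c_1(g),\qquad c_1(g)=\int_{(0,\infty)}(g-\beta)_+\,\nu(d\beta),$$
with $\theta\ge0$ and a nonnegative measure $\nu$. For $1\le m\le n$, let
$$q^m_i=\frac{i(m-i)_+}2,\qquad \mu_m=\sum_iq_i^m=\frac{m^3-m}{12}.$$
The profile $q^m$ has gap $1$ at sites $i<m$ and gap at most $0$ elsewhere.

## 4 Rigging Attacks with Many Players

### 4.1 The Cost of an Arbitrary Attack

Adding $hq^m$ to a profile widens the gaps among the top $m$ players by $h$. It raises the top rating by $h(m-1)/2$ and takes a total transfer of $h\mu_m$ between neighbors. Our first result says that, up to a small shift, every attack costs as much as a sequence of these operations.

**Theorem 4.1.** *Let $\delta$ be any gain function and $c$ any price for it. Suppose that $R$ is the highest rating reached in at most $k$ games among $n$ players. Then there is a nonincreasing function $m:[0,\infty)\to\{1,\dots,n\}$, eventually equal to $1$, such that*
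$$R=\frac12\int_0^\infty(m(\gamma)-1)\,d\gamma,\qquad \int_0^\infty\Big[\theta\gamma+c_1\Big(\gamma-\frac{5\eta}{m(\gamma)}\Big)\Big]\mu_{m(\gamma)}\,d\gamma\le k.\tag{4}$$

*Sketch of proof.* We track the running maximum of each $S_i$, which handles games won by the lower-rated player. For each $\gamma$, we fit the highest parabola through the origin with gap $\gamma$ under the final records. It touches them at $m(\gamma)$. Relative to a parabola with gap $\beta$, the teaching bound holds with the margin reduced by $\beta$. Integrating these bounds against $\nu$ gives (4). The full proof is in Appendix A.1. ∎

Put $w(\gamma)=\max\{\theta\gamma,\ c(\gamma-5\eta/2)\}$. The bracket in (4) is at least $w(\gamma)$ whenever $m(\gamma)\ge2$, and $(m-1)^3\le12\mu_m$. Together with Hölder's inequality, this gives, for every $\Gamma\ge0$,
$$\int_0^\infty w\,(m-1)^3\le12k,\qquad \int_\Gamma^\infty(m-1)\le(12k)^{1/3}\Big(\int_\Gamma^\infty w^{-1/2}\Big)^{2/3}.\tag{5}$$
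Taking $\Gamma=0$ already removes the logarithm from Shah's bound.

### 4.2 The Optimal Attack

We now show that (4) is asymptotically exact.

**Theorem 4.2.** *Let $\delta$ be regular, with $c$ and $I$ as in (3). Let $k\to\infty$ and $n/k^{1/3}\to\alpha\in(0,\infty]$. Define*
$$p_\alpha(\gamma)=\min\Big\{\alpha,\frac{\lambda}{\sqrt{c(\gamma)}}\Big\},$$
*where $\lambda>0$ is determined by $\int_0^\infty c\,p_\alpha^3=12$. Then*
$$\frac{R(n,k)}{k^{1/3}}\longrightarrow\kappa(\alpha):=\frac12\int_0^\infty p_\alpha(\gamma)\,d\gamma.$$
*In particular, $R(\infty,k)=(1+o(1))\big(\tfrac32I^2k\big)^{1/3}$.*

*Sketch of proof.* The upper bound follows by optimizing $m$ in (4). The attack has two phases. The first recruits players one at a time into a ladder with spacing $\gamma_0$, the best margin in the teaching bound. The second increases the spacing $\gamma$ while keeping only the top $p_\alpha(\gamma)k^{1/3}$ players active. In both phases, the attacker repeatedly sweeps down the ranking, letting players beat their immediate successors. Appendix A.2 gives the details. ∎

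**Corollary 4.3.** *Consider standard Elo with $0<\eta\le2$. Let $z_0$ maximize $\delta(z)(z+\delta(z))$, and let $\delta_0=\delta(z_0)$. Then*
$$\lim_{k\to\infty}\frac{R(\infty,k)^3}{k}=\frac32\Big(2z_0\sqrt{\delta_0}+\frac43\delta_0^{3/2}+2\sqrt\eta\,\operatorname{arsinh}\big(e^{-z_0/2}\big)\Big)^2.$$

**Remark 4.4.** For $\eta=1$ we have $z_0\approx0.829$ and $\kappa(\infty)\approx2.04$. As $\eta\to0$, the ratio $\xi/\eta$ tends to $\xi_{\max}$, and $\kappa(\infty)/\eta^{1/3}$ tends to approximately $1.94$.

## 5 Rigging Attacks with Few Players or General Gains

We first complete the picture for standard Elo.

**Theorem 5.1.** *For standard Elo with $0<\eta\le2$, uniformly over $2\le n\le k^{1/3}$,*
$$R(n,k)=\frac{n-1}2\log\frac{k}{n^3}+O_\eta(n).$$

*Sketch of proof.* The attacker can afford to spread all players to spacing $\log(k/n^3)-O(1)$. By (5), larger spacings contribute only $O(n)$. ∎

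Next we drop every regularity assumption.

**Theorem 5.2.** *Let $\delta$ be any gain function. If $\int_0^\infty\sqrt{\delta(z)}\,dz<\infty$, then $R(\infty,k)=\Theta(k^{1/3})$. Otherwise $R(\infty,k)/k^{1/3}\to\infty$.*

*Sketch of proof.* In the first case, we construct a price for which the right side of (5) is $O(k^{1/3})$. The lower bounds follow by running the second phase of the attack for a Lipschitz minorant of $\delta$. ∎

For example, a gain function that decays like $z^{-s}$ has growth $\Theta(k^{1/3})$ exactly when $s>2$. Both theorems are proved in Appendix B.

## 6 Comparison between Elo and Other Forecasters

A *forecaster* sees a pair $(i,j)$ and announces a probability $p$ that $i$ wins. The attacker then chooses the outcome $o\in\{0,1\}$. The bias $b_i$, initially zero, increases by $o-p$, and $b_j$ decreases by the same amount. Thus $b_i$ is the number of wins of player $i$ minus the predicted number. The *worst-case bias* is the largest $|b_i|$ that an attacker can force within $k$ games, using any number of players.

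**Theorem 6.1.** *Standard Elo with $0<\eta\le2$ has worst-case bias $(\kappa(\infty)/\eta+o(1))k^{1/3}$. For $k\ge8$, every forecaster has worst-case bias at least $(\lfloor k^{1/3}\rfloor-1)/8$.*

The lower bound adapts a familiar pairing argument from online edge orientation (see Ajtai et al., 1998). What is new is that Elo matches its order, with no projection or regularization.

## 7 Related Work

**Worst-case Elo ratings.** The closest work is Shah (2024), to whom the problem, the $\Omega(k^{1/3})$ bound and the transition at $n\approx k^{1/3}$ are due. Shah's upper bound is also a potential argument. We close the remaining gap and determine the leading constant.

**Machine teaching and poisoning.** The per-sample bound and the use of samples at the best margin come from Liu and Zhu (2016). Nika et al. (2025) brought them to preference learning. Their learners are batch learners, and their attacker may synthesize arbitrary feature differences. Here the attacker can only compare two players, and the order of games matters. Lessard et al. (2019) formulate sequential teaching as optimal control.

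**Mass movement.** Cube-root laws also occur in chip firing (Anderson et al., 1989) and in the maximum overhang problem (Paterson et al., 2009), a mass movement problem to which Shah relates Elo. Second moments and domination between configurations are standard tools there. Comparison with a quadratic obstacle is familiar from sandpiles (Levine and Peres, 2010). We combine a continuum of such obstacles in order to charge moves at every gap.

**Statistical properties of Elo.** Aldous (2017), Olesker-Taylor and Zanetti (2024), and Cortez and Tossounian (2024) analyze Elo under random outcomes. Angelopoulos et al. (2025) study the long-run per-player unbiasedness of Elo-type updates on arbitrary sequences. Theorem 6.1 gives the sharp worst-case rate for the plain update.

## 8 Concluding Discussion

We determined the leading-order behavior of the highest rating that rigged games can produce under standard Elo, with few or many players. Three questions remain. First, we have not determined the growth rate when $\sqrt\delta$ is not integrable. Second, our players start level and play no honest games, whereas a real attacker would enter an existing population. Third, systems with player-dependent step sizes do not conserve total rating and will need a different argument.

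# Appendix

## A Proofs of Section 4

### A.1 Proof of Theorem 4.1

Perform each transfer continuously at unit speed. Let $M_i$ be the running maximum of $S_i$, and let $M^*$ be the final value of $M$. Then $M^*\ge0$, $M^*_0=M^*_n=0$ and $M^*_1=R$.

By Lemma D.2, during a game each $M_i$ is first constant, and then equals $S_i$ and rises at unit speed. Let $d_i\le\eta$ be its total rise, and let $\bar g_i$ be the mean of $g_i$ during the rise, with $\bar g_i=0$ if $d_i=0$. Define
$$L(\beta)=\sum_{\text{games}}\sum_id_i(\bar g_i-\beta)_+.$$
The same lemma gives $\sum_id_ic(\bar g_i)\le1$ in each game, so
$$\theta L(0)+\int L(\beta)\,\nu(d\beta)\le k.\tag{6}$$

**Step 1: the function $m$.** For $\gamma\ge0$, let
$$A(\gamma)=\min_{1\le m\le n}\Big\{\frac{M^*_m}m+\frac{\gamma(m-1)}2\Big\},$$
and let $m(\gamma)$ be the smallest minimizer. The function $A$ is concave and piecewise linear, with right derivative $(m(\gamma)-1)/2$. Hence $m$ is nonincreasing. We have $A(0)=0$, while for large $\gamma$ we have $m(\gamma)=1$ and $A(\gamma)=R$. This proves the identity in (4).

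**Step 2: the final energy.** For a sequence $u_0,\dots,u_m$ with $u_0=u_m=0$, put $\mathcal E(u)=\frac12\sum_{i=1}^m(u_i-u_{i-1})^2$. Summation by parts gives
$$\mathcal E(u+hq^m)=\mathcal E(u)+h\sum_iu_i+\tfrac12h^2\mu_m.\tag{7}$$

For $m=m(\gamma)$ and $0\le i\le m$, define
$$u_i^\gamma=M^*_i-\frac imM^*_m-\gamma q_i^m=M_i^*-iA(\gamma)+\frac{\gamma i(i-1)}2.$$
The first expression shows that $u^\gamma$ vanishes at both ends. The second shows that $u_i^\gamma\ge0$, by the definition of $A$, and that $u_i^\gamma$ is continuous in $\gamma$.

Let $T(\gamma)=\sum_iu_i^\gamma$ and $E(\gamma)=\mathcal E(u^\gamma)$. On an interval where $m$ is constant, we have $T'=-\mu_m$, and (7) gives $E'=-T$. Where $m$ drops, both sums lose nonnegative terms. Both vanish for large $\gamma$. Therefore
$$T(\gamma)\ge\int_\gamma^\infty\mu_{m(t)}\,dt,\qquad E(\gamma)\ge\int_\gamma^\infty(t-\gamma)\mu_{m(t)}\,dt.$$

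Now fix $0\le\beta\le\gamma$ and $m=m(\gamma)$. On $\{0,\dots,m\}$, set
$$P_i=\frac imM_m^*+\beta q_i^m,\qquad u=M^*-P=u^\gamma+(\gamma-\beta)q^m\ge0.$$
By (7),
$$\mathcal E(u)\ge\int_\gamma^\infty(t-\beta)\mu_{m(t)}\,dt+\tfrac12(\gamma-\beta)^2\mu_m.\tag{8}$$

**Step 3: the energy supplied by each game.** Follow $v=(M-P)_+$ on $\{0,\dots,m\}$ through time. It starts at $0$, since $P\ge0$, and ends at $u$. Also $v_0=v_m=0$ throughout, since $M_m\le M_m^*=P_m$. Apart from finitely many moments,
$$\frac{d}{ds}\mathcal E(v)=\sum_{0<i<m}G_i(v)\,\dot v_i,\qquad \dot v_i\in\{0,1\}.$$

When $\dot v_i=1$, we have $v_i=S_i-P_i$ and $v_{i\pm1}\ge\max\{0,S_{i\pm1}-P_{i\pm1}\}$. Thus
$$G_i(v)\le\min\{g_i-\beta,\ 2v_i\}.$$

In a game that starts with $M_i\ge P_i$, site $i$ therefore contributes at most $d_i(\bar g_i-\beta)$. In a game that ends with $M_i\le P_i$, it contributes nothing. For each site at most one game is of neither kind, and there the contribution is at most $\int2v_i\,dv_i\le\eta^2$. Hence
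$$\mathcal E(u)\le L(\beta)+(m-1)\eta^2.\tag{9}$$
If $\beta=0$, the last term can be omitted, because $g_i\ge0$ bounds every contribution by $d_i\bar g_i$.

**Step 4: combining the levels.** Taking $\beta=\gamma=0$ gives $L(0)\ge\int_0^\infty t\,\mu_{m(t)}\,dt$.

For $\beta>0$, consider any $\gamma$ with $\gamma-5\eta/m(\gamma)\ge\beta$. Then
$$\tfrac12(\gamma-\beta)^2\mu_m\ge\frac{25\eta^2}{m^2}\cdot\frac{(m-1)m(m+1)}{24}\ge(m-1)\eta^2.$$
So (8) and (9) give $L(\beta)\ge\int_\gamma^\infty(t-\beta)\mu_{m(t)}\,dt$. Letting $\gamma$ approach the infimum of all such values yields
$$L(\beta)\ge\int_0^\infty\Big(t-\frac{5\eta}{m(t)}-\beta\Big)_+\mu_{m(t)}\,dt,$$
because this integrand vanishes below that infimum. Substituting in (6) and exchanging the integrals proves (4). ∎

### A.2 Proof of Theorem 4.2

The integral $\int c\min\{\alpha,\lambda c^{-1/2}\}^3$ is at most $\lambda^3I$. It increases continuously and strictly from $0$ to $\infty$ with $\lambda$, so $\lambda$ is well defined. For $\alpha=\infty$ we get $\lambda^3=12/I$ and $\kappa(\infty)=\lambda I/2=(\frac32I^2)^{1/3}$.

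At each $\gamma>0$, the value $p_\alpha(\gamma)$ maximizes $p-c(\gamma)p^3/(3\lambda^2)$ over $0\le p\le\alpha$. Integrating this fact shows that
$$0\le p\le\alpha\ \text{ and }\ \int c\,p^3\le12\quad\Longrightarrow\quad\int p\le2\kappa(\alpha).\tag{10}$$

**Upper bound.** Take $m$ from Theorem 4.1 for an optimal attack. Fix $\rho\in(0,1)$, and choose $m_*$ so that $5\eta/m_*\le(1-\rho)\gamma_0$ and $1-m_*^{-2}\ge\rho^3$.

Recall that $c_1$ vanishes on $(-\infty,\gamma_0]$. Whenever $m(\gamma)\ge m_*$, the bracket in (4) is therefore at least $c(\rho\gamma)$, and $12\mu_{m(\gamma)}\ge\rho^3m(\gamma)^3$. Consequently, for large $k$, the function
$$p(\gamma)=\rho k^{-1/3}\,m(\gamma/\rho)\,\mathbf 1\{m(\gamma/\rho)\ge m_*\}$$
satisfies the hypotheses of (10). With $\bar\gamma=\sup\{\gamma:m(\gamma)\ge2\}$, we obtain
$$R(n,k)\le\rho^{-2}\kappa(\alpha)k^{1/3}+\tfrac12m_*\bar\gamma.$$

By (5), $\int_0^{\bar\gamma}w\le12k$. Since $w(\gamma)/\gamma^2\to\infty$ by Lemma D.1, this forces $\bar\gamma=o(k^{1/3})$. Let $k\to\infty$ and then $\rho\to1$.

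**Lower bound.** We say that the attacker *holds* a profile $V$ if $S\ge V$ coordinatewise. The profile $V$ need not be concave.

Fix $\rho\in(0,1)$ and $\varepsilon>0$, and put $K=\rho k^{1/3}$. If $\alpha<\infty$, use only $\lfloor\alpha K\rfloor$ players, which are available for large $k$, and call this number $n$. In either case $n/K\to\alpha$.

*Phase 1.* For $1\le m\le n$, let $U^m$ be the profile of the ratings
$$\gamma_0(m-j)_+-\frac{\gamma_0m(m-1)}{2n},\qquad j=1,\dots,n.$$
We have $U^1=0$, and all gaps of $U^m$ are at most $\gamma_0$.

For $m<n$, the difference $\Delta=U^{m+1}-U^m$ is nonnegative and $\gamma_0$-Lipschitz, with $\Delta_i=\gamma_0i(1-m/n)$ for $i\le m$. Both $U^m$ and $\Delta$ are affine on $\{m,\dots,n\}$. By Lemma D.3, passing from $U^m$ to $U^{m+1}$ takes at most
$$m\Big\lceil\frac{\gamma_0}\varepsilon\Big\rceil+\frac{\gamma_0(1-m/n)\,m(m+1)}{2D(\gamma_0+2\varepsilon)}$$
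games. Stop at $m=\lfloor yK\rfloor$, where $y=p_\alpha(\gamma_0)$.

On $(0,\gamma_0]$ we have $p_\alpha(\gamma)=\min\{\alpha,y\sqrt{\gamma_0/\gamma}\}$. Direct integration gives
$$\frac12\int_0^{\gamma_0}p_\alpha=\gamma_0\Big(y-\frac{y^2}{2\alpha}\Big),\qquad \frac1{12}\int_0^{\gamma_0}c\,p_\alpha^3=\frac{\gamma_0}{D(\gamma_0)}\Big(\frac{y^3}6-\frac{y^4}{8\alpha}\Big),$$
with $1/\infty=0$. The first quantity is the limit of $U_1^{\lfloor yK\rfloor}/K$. The second, multiplied by $D(\gamma_0)/D(\gamma_0+2\varepsilon)$, is the limit of our bound on the number of games divided by $K^3$.

*Phase 2.* Fix $\Gamma>\gamma_0$ and an integer $N\ge1$. Put $h=(\Gamma-\gamma_0)/N$, $\gamma_j=\gamma_0+jh$ and $m_j=\lfloor p_\alpha(\gamma_j)K\rfloor$. For $j=1,\dots,N$, add $hq^{m_j}$ to the profile held.

After step $j$, all gaps of that profile are at most $\gamma_j$. The step raises its first entry by $h(m_j-1)/2$. By Lemma D.3, applied on the sites $1,\dots,m_j-1$, the step takes at most
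$$m_j\Big\lceil\frac{hm_j}{2\varepsilon}\Big\rceil+\frac{h\mu_{m_j}}{D(\gamma_j+2\varepsilon)}\tag{11}$$
games. The first term is $O(K^2)$.

Let $K\to\infty$, then $\varepsilon\to0$, then $N\to\infty$. Our bound on the total number of games, divided by $K^3$, tends to $\frac1{12}\int_0^\Gamma cp_\alpha^3<1$. The guaranteed top rating, divided by $K$, tends to $\frac12\int_0^\Gamma p_\alpha$. For suitable fixed $N$ and $\varepsilon$, the attack thus fits the budget for all large $k$, and
$$\liminf\frac{R(n,k)}{k^{1/3}}\ge\frac\rho2\int_0^\Gamma p_\alpha.$$
Let $\Gamma\to\infty$ and $\rho\to1$. ∎

### A.3 Proof of Corollary 4.3

Substitute $g=z+\delta(z)$, so that $D(g)=\delta(z)$ and $\gamma_0=z_0+\delta_0$. The interval $[0,\gamma_0]$ contributes $2\sqrt{\xi\gamma_0}=2(z_0+\delta_0)\sqrt{\delta_0}$ to $I$. The rest contributes
$$\int_{z_0}^\infty\sqrt\delta\,(1+\delta')\,dz=2\sqrt\eta\,\operatorname{arsinh}(e^{-z_0/2})-\tfrac23\delta_0^{3/2}.$$
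Add the two and apply Theorem 4.2. ∎

## B Proofs of Section 5

### B.1 Proof of Theorem 5.1

Constants may depend on $\eta$. For $g\ge0$ we have $1/D(g)=\Theta(e^g)$.

Put $\Gamma=\log(k/n^3)+\gamma_0+5\eta/2$. Using $m\le n$ below $\Gamma$ and (5) above it,
$$R(n,k)\le\frac{n-1}2\Gamma+O(k^{1/3}e^{-\Gamma/3})=\frac{n-1}2\log\frac k{n^3}+O(n).$$

Conversely, apply Lemma D.3 with $\varepsilon=1$ on the sites $1,\dots,n-1$. It takes the attacker from $(j-1)q^n$ to $jq^n$ in $O(n^3e^j)$ games. The budget therefore permits $N\ge\log(k/n^3)-O(1)$ such steps, with $N\ge0$. They give a rating of at least $N(n-1)/2$. ∎

### B.2 Proof of Theorem 5.2

**Upper bound.** Suppose $\int_0^\infty\sqrt\delta<\infty$. Define
$$f(t)=\delta(t-2\eta),\qquad H(s)=\sup_{t\ge s}tf(t),\qquad c(g)=\int_0^{g_+}\frac{ds}{H(s)}.$$
Monotonicity and integrability give $t^2f(t)\to0$. So $H$ is finite, positive and nonincreasing, and $c$ is convex with $\theta\ge1/H(0)>0$.

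For $g>0$ we have $c(g)\le g/H(g)\le1/f(g)$. The left side of (2) is therefore at most $\delta(z)c(z+2\eta)\le1$, so $c$ is a price.

Let $j\ge0$ and $g\in[2^{j+1},2^{j+2}]$. Then $c(g)\ge2^j/H(2^j)$, and $H(2^j)\le\sup_{i\ge j}2^{i+1}f(2^i)$. Hence, for an absolute constant $C$,
$$\int_2^\infty c^{-1/2}\le\sum_{j\ge0}2^{j/2+1}\sum_{i\ge j}2^{(i+1)/2}\sqrt{f(2^i)}\le C\sum_{i\ge0}2^i\sqrt{f(2^i)}.$$
The last sum is finite by Cauchy condensation. Since $\theta>0$, it follows that $\int_0^\infty w^{-1/2}<\infty$. Now (4) and (5) give $R(\infty,k)=O(k^{1/3})$.

**Lower bounds.** For any gain function $\delta$, put
$$\tilde\delta(z)=\inf_t\{\delta(z+t)+|t|/2\}.$$
This function is nonincreasing and $\frac12$-Lipschitz, and
$$\min\{\delta(z+1),\tfrac12\}\le\tilde\delta(z)\le\delta(z).$$
Let $\tilde D\ge\tilde\delta$ be defined from $\tilde\delta$ by (1), and put $I_\Gamma=\int_0^\Gamma\sqrt{\tilde D}$.

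Run Phase 2 from the zero profile over the levels $[0,\Gamma]$, with $K=k^{1/3}$ and with $\lambda\sqrt{\tilde D}$ in place of $p_\alpha$. By the last sentence of Lemma D.3, (11) holds with $\tilde D$. The normalized cost tends to $\lambda^3I_\Gamma/12$, and the normalized rating tends to $\lambda I_\Gamma/2$. Letting $\lambda^3$ increase to $12/I_\Gamma$ gives
$$\liminf_{k\to\infty}\frac{R(\infty,k)}{k^{1/3}}\ge\big(\tfrac32I_\Gamma^2\big)^{1/3}.$$
The right side is positive. If $\int_0^\infty\sqrt\delta=\infty$, it tends to infinity with $\Gamma$. ∎

## C Proofs of Section 6

**Proof of Theorem 6.1.** Standard Elo forecasts $p=1/(1+e^{r_j-r_i})$, so $r=\eta b$ at all times. Reversing every outcome negates all ratings. Its worst-case bias is therefore $R(\infty,k)/\eta$, and Theorem 4.2 applies.

For the lower bound, use $n=\lfloor k^{1/3}\rfloor\ge2$ players. While all $|b_i|\le(n-1)/8$, some two biases differ by at most $1/4$. Pair those players, and choose the outcome so that $d=|o-p|\ge1/2$. Then $\|b\|^2$ increases by at least $2d(d-1/4)\ge1/4$. If the bound on the biases survived all $k$ games, we would have $k/4\le n(n-1)^2/64$, which contradicts $n^3\le k$. ∎

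## D Technical Lemmas

We first verify the claims made after Definition 3.2.

**Lemma D.1.** *For regular $\delta$, the function $c$ in (3) is a well-defined price, $c(g)/g^2\to\infty$, and $I<\infty$. Standard Elo is regular for $0<\eta\le2$.*

*Proof.* Since $D(g)\le\delta(g-\eta)$, the nonincreasing function $\sqrt D$ is integrable on $[0,\infty)$. Hence $g^2D(g)\to0$. This shows that $\xi$ is attained, that $c(g)/g^2\to\infty$, and that $I<\infty$.

The convex function $1/D$ lies above the line $g/\xi$ and touches it at $\gamma_0$. So $c$ is convex and $c\le1/D$. For $0\le d\le\delta(z)$, the Lipschitz bound gives
$$\delta(z+2\delta(z)-2d)\ge\delta(z)-(\delta(z)-d)=d.$$
By (1), $d\le D(z+2\delta(z)-d)$, which proves (2).

Standard Elo is $\eta/4$-Lipschitz and decays exponentially. Writing $y=1/D(g)$, we have $g=\log(\eta y-1)+1/y$, an increasing function of $y$. With $u=\eta y>1$, its second derivative is negative exactly when $2\eta(u-1)^2<u^3$. This holds because $(u-1)^2/u^3\le4/27$ and $\eta\le2$. The inverse function $1/D$ is therefore convex. ∎

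The next lemma bounds the total price of the records set in one game. It allows arbitrary pairings, wins by the lower-rated player, and changes of rank during the transfer.

**Lemma D.2.** *Perform a game continuously at unit speed. Each running maximum $M_i$ is constant up to some moment. From then until the end of the game, it equals $S_i$ and rises at unit speed. If $d_i$ is its total rise and $\bar g_i$ is the mean of $g_i$ during the rise, then every price satisfies $\sum_id_ic(\bar g_i)\le1$.*

*Proof.* Let $z$ be the initial lead and $e=z+2\delta(z)$ the final lead.

Suppose $z<0$. While the amount transferred is at most $-z$, both ratings stay between their two initial values and keep the same sum. So no $S_i$ exceeds its initial value. If the game ends in this period, there is nothing to prove. Otherwise, discard the period, after which the lead is $-z>0$.

We may thus assume that the transfer starts at a lead $z\ge0$, has length $\ell>0$, and ends at lead $e=z+2\ell$. By (2),
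$$d\,c(e-d)\le1\qquad(0\le d\le\ell).\tag{12}$$

Apart from finitely many times $s\in[0,\ell]$, the two players have well-defined ranks. Let
$$J(s)=\{i:\operatorname{rank}(\text{winner})\le i<\operatorname{rank}(\text{loser})\}.$$
The set $J(s)$ grows with $s$, and $\dot S_i=\mathbf 1\{i\in J(s)\}$. This proves the description of $M_i$.

Moreover, $\sum_{i\in J(s)}g_i(s)=z+2s$. Once $i$ belongs to $J$, its gap is nondecreasing, because $\dot g_i=2-\dot S_{i-1}-\dot S_{i+1}\ge0$.

Put $h=z+\ell\ge\ell$. By (12) we have $c(h)\le1/\ell$, so convexity gives
$$c(g)\le\frac g{\ell h}\qquad(0\le g\le h).\tag{13}$$

*Case 1: every $\bar g_i\le h$.* By (13),
$$\sum_id_ic(\bar g_i)\le\frac1{\ell h}\int_0^\ell(z+2s)\,ds=1.$$

*Case 2: $\bar g_j>h$ for some $j$.* Write $d=d_j$. The function $N(s)=\sum_{i\in J(s)\setminus\{j\}}g_i(s)$ is nondecreasing. Let $\bar N$ be its mean on $[\ell-d,\ell]$. Then $\bar g_j=e-d-\bar N$, so $0\le\bar N<\ell-d$.

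Since $g_j(\ell)\ge\bar g_j>h$, we have $N(s)\le e-h=\ell\le h$ throughout. By (13), the sites other than $j$ contribute at most
$$\frac1{\ell h}\int_0^\ell N(s)\,ds\le\frac{\bar N}h\le\frac{\bar N}\ell.$$

The whole sum is therefore at most $F(\bar N)$, where $F(x)=d\,c(e-d-x)+x/\ell$. This function is convex. We have $F(0)\le1$ by (12), and
$$F(\ell-d)=d\,c(h)+\frac{\ell-d}\ell\le1.$$
Hence $F(\bar N)\le1$. ∎

The last lemma implements the sweeps used in all our attacks.

**Lemma D.3.** *Let $\delta$ be $\frac12$-Lipschitz and $1\le m<n$. Let $V$ and $\Delta\ge0$ be profiles with $|\Delta_i-\Delta_{i-1}|\le\Lambda$ for all $i$, where $\Lambda>0$. Suppose that $V$ and $V+\Delta$ have gaps at most $\gamma$ at the sites $1,\dots,m$. Suppose also that one of the following holds:*

*(a) $\Delta_i=0$ for $i>m$;*

*(b) $V$ and $\Delta$ are affine on $\{m,\dots,n\}$.*

*Then, for every $\varepsilon>0$, an attacker who holds $V$ can come to hold $V+\Delta$ in at most*
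$$m\Big\lceil\frac\Lambda\varepsilon\Big\rceil+\frac{\sum_{i\le m}\Delta_i}{D(\gamma+2\varepsilon)}$$
*games. The same holds if the games are played with any gain function that is at least $\delta$.*

*Proof.* **One game.** Suppose the attacker holds $U$, and $0\le d\le\delta(G_i(U))$. Let rank $i$ beat rank $i+1$. No entry of $S$ decreases, and $S_i$ increases by at least $\delta(g_i)$. This remains true for a larger gain function.

With $t=S_i-U_i\ge0$, we have $g_i\le G_i(U)+2t$, and hence $\delta(g_i)\ge d-t$. So the attacker now holds $U$ with its $i$-th entry raised by $d$.

**One round.** First suppose $\Lambda\le\varepsilon$, and put $d=D(\gamma+2\varepsilon)$. The attacker holds $V+W$, where initially $W=0$. In sweep $j=0,1,\dots$, visit the sites $i=1,\dots,m$ in order. At site $i$, raise $W_i$ from $\min\{\Delta_i,jd\}$ to $\min\{\Delta_i,(j+1)d\}$. Call the increment $d_i\le d$, and skip the site if $d_i=0$.

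In case (b), keep $W$ affine on $\{m,\dots,n\}$. This needs no games, because $S$ is concave and dominates $V+W$ at both $m$ and $n$.

When site $i$ is visited, the Lipschitz bound gives
$$W_{i-1}\ge W_i+d_i-\varepsilon,\qquad W_{i+1}\ge W_i-\varepsilon.$$
For $i=m$ in case (b), the second inequality follows from $W_m/(n-m)\le\Delta_m/(n-m)\le\varepsilon$.

Thus $G_i(V+W)\le\gamma+2\varepsilon-d_i$. By (1),
$$d_i\le\delta(\gamma+2\varepsilon-d_i)\le\delta(G_i(V+W)),$$
so one game achieves the increment. Site $i$ uses $\lceil\Delta_i/d\rceil$ games in total. The round therefore takes at most $m+\sum_{i\le m}\Delta_i/d$ games.

**General $\Lambda$.** Split $\Delta$ into $\lceil\Lambda/\varepsilon\rceil$ equal parts and use one round for each. By linearity, the intermediate profiles satisfy the same hypotheses. Summing the costs proves the lemma. ∎
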